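# An Integral Test for Learning in Parametric Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Grebennikova and Perchet (2026) showed that, in a one-parameter exponential-type family, a gambler can learn online to match the full-information stopping value. For Pareto rewards their relative regret is $\widetilde O(n^{-1/2})$. They ask for an extension to richer parametric models. We determine how far this extension can go for heavy tails of index $\gamma\in(0,1)$. Asymptotic optimality holds in every regular finite-dimensional family, but polynomial rates fail already with one parameter. When $\gamma<1/2$, a decreasing sequence $r_n$ is a lower bound on the parameter-averaged regret in some regular family if and only if $\sum_n r_n/(n\log\log n)<\infty$. We give equally exact tests for $\gamma=1/2$ and $\gamma>1/2$. The slowest possible rate is therefore $(\log n)^{-\min\{1,\,2-2\gamma\}}$, up to powers of $\log\log n$. The hard families are smooth, asymptotically vanishing perturbations of a single Pareto law.

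## 1 Introduction

In the i.i.d. prophet inequality, a gambler sees $n$ rewards one at a time and may keep only one, at the moment it appears. If the distribution is known, dynamic programming (DP) gives the optimal rule. Its limiting ratio to the expected maximum is determined by the extreme-value index (Kennedy and Kertz, 1991). If the distribution is arbitrary and unknown, the best worst-case ratio is $1/e$ (Correa et al., 2019).

Kim, Grebennikova and Perchet (2026), henceforth KGP, study an intermediate model. Rewards have distribution function $1-e^{-\theta\phi(x)}$, with $\phi$ known and $\theta$ unknown. Their policy is asymptotically as good as the full-information rule. For Pareto rewards and confidence parameter $1/n$, their bound gives relative regret $O(\log^{3/2}n/\sqrt n)$. They leave richer parametric models open.

In any regular model the parameter can be estimated to accuracy $n^{-1/2}$, so one might expect a polynomial rate to persist. However, the decisions depend on events of probability about $1/n$. Moving the parameter by $n^{-1/2}$ can change such probabilities by a relative amount that vanishes only very slowly. This leads us to ask: *which convergence rates does parametric structure alone guarantee?* We answer this question for heavy-tailed rewards.

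- **Logarithmic lower bounds with one parameter.** We construct smooth families with continuous, positive Fisher information in which every policy converges only logarithmically. One family works for all large horizons, and the bound holds on every parameter set of positive measure.

- **A matching policy for every regular family.** A sequential plug-in policy is asymptotically optimal in any fixed dimension. Its regret at horizon $n$ is controlled by the Fisher information near and beyond the $(1-1/n)$-quantile. All horizons share a finite amount of information, and this gives a summability law. Together with the construction, it yields an exact integral test, whose form changes where the variance becomes infinite.

- **The role of stochastic ordering.** The family of KGP is stochastically ordered in $\theta$. We show that this property alone restores an average regret of $O(\log n/\sqrt n)$, and that the exponent $1/2$ is optimal over ordered families.

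## 2 Related Work

**Parametric learning in optimal stopping.** The closest work is KGP, from which we take the question and the use of plug-in DP thresholds. Petruccelli (1980) and Samuels (1981) studied stopping in particular families with unknown location or scale. Russo, Zeevi and Zhang (2021) analyze explore-then-commit for discounted stopping in a location family. Paindaveine (2026) finds the exact $n^{-1/2}$ minimax regret for the last-success problem with an unknown Bernoulli parameter. These papers treat specific models. We characterize the lower bounds that can occur across all regular models.

**Unknown distributions and Bayesian stopping.** Goldenshluger and Zeevi (2022) give asymptotically optimal rank-based rules in the Gumbel and reverse-Weibull domains. KGP show that ranks are insufficient in the Fréchet domain, which is our setting. AmaniHamedani et al. (2026) study priors on finitely many distributions. Their hard instances, like those of Correa et al. (2019), depend on the horizon. We fix the family before the horizon, and this is what makes a summability law possible.

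**Statistical tools.** We use Le Cam's two-point method and the test-based estimators of Le Cam (1986) and Birgé (2006). Perturbing a Pareto tail is a standard way to prove lower bounds for tail estimation (Hall and Welsh, 1984; Drees, 2001), where the class of alternatives is infinite-dimensional. Here all perturbations must lie on one curve of finite Fisher information. We arrange this with lacunary oscillations, as in Weierstrass's function.

## 3 Problem Statement

**Definition 1 (Regular heavy-tailed family).** Let $\gamma\in(0,1)$ and $\Theta=[0,1]^d$. A family of densities $(f_\theta)_{\theta\in\Theta}$ on $[0,\infty)$ is *$\gamma$-regular* if the following hold.

(i) The map $\theta\mapsto\xi_\theta:=\sqrt{f_\theta}\in L^2$ is injective and continuously differentiable. The Fisher information $4\int\nabla\xi_\theta\nabla\xi_\theta^{\top}$ is everywhere nonsingular.

(ii) There are constants $x_0,K>0$, a $C^1$ function $\phi$ on $[x_0,\infty)$ with $\phi(x_0)=0$, and numbers $\alpha(\theta)>0$ such that, for all $\theta$ and all $x\ge x_0$,
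$$
\frac1K\le x\,e^{\alpha(\theta)\phi(x)}f_\theta(x)\le K,
\qquad
\frac1\gamma\le\alpha(\theta)\,x\phi'(x)\le K .
$$

Condition (i) is the usual definition of a regular parametric model. Condition (ii) says that each tail is within a constant factor of an exponential-type tail of index at most $\gamma$.

**Canonical examples.** In the Fréchet case of KGP, $x\phi'(x)\to1/c_+$ for some $c_+>0$. If $\phi$ is absolutely continuous, their family restricted to $[\theta_1,\theta_2]\subset(c_+,\infty)$ is $\gamma$-regular for every $\gamma\in(c_+/\theta_1,1)$, after rescaling the parameter. The definition also covers generalized Pareto, Fréchet and log-logistic laws of finite mean, with unknown shape and scale in a compact rectangle of positive values.

**Online stopping objective.** The rewards $X_1,\dots,X_n$ are i.i.d. with density $f_\theta$, and $X_{n+1}:=0$. A *policy* specifies a stopping time $\tau\le n+1$ for each $n$. It may use the family, the horizon and an independent random seed, but not $\theta$. The full-information value with $j$ rewards remaining is
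$$
V_0(\theta)=0,\qquad V_{j+1}(\theta)=T_\theta(V_j(\theta)),\qquad T_\theta(v):=\mathbb E_\theta\max\{X_1,v\}.
$$
The *regret* and the *average regret* are
$$
R_n(\theta):=1-\frac{\mathbb E_\theta X_\tau}{V_n(\theta)},\qquad \bar R_n:=\int_\Theta R_n(\theta)\,d\theta .
$$
Thus the competitive ratio of the policy is $1-R_n(\theta)$ times that of the full-information rule.

We average over $\theta$ for two reasons. At a single parameter there is no lower bound, since a policy may guess it. For the worst parameter there is no universal rate (Theorem 8).

**Notation.** Throughout,
$$
k:=\lfloor\log_2n\rfloor,\qquad w_u:=2^{-(1-\gamma)\max\{u,0\}},\qquad \bar F_\theta(x):=\mathbb P_\theta(X_1>x).
$$
The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the family. We take $n$ large enough wherever needed.

## 4 Preliminary Results

### 4.1 Estimator and Confidence Bound

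We need an estimator that is accurate and has a bounded density. Its construction is in Appendix A.1.

**Lemma 2.** In a $\gamma$-regular family there are randomized estimators $\widehat\theta_t\in\Theta$, based on $X_1,\dots,X_t$, whose density under $\mathbb P_\theta$ at any point $\eta$ is at most $Ct^{d/2}e^{-ct|\eta-\theta|^2}$.

### 4.2 Regret Decomposition

The following standard identity splits the regret into the costs of individual mistakes.

**Lemma 3.** For every policy, $V_n(\theta)R_n(\theta)=\sum_{t=1}^nL_t(\theta)$, where
$$
L_t(\theta):=\mathbb E_\theta\big[(V_{n-t}(\theta)-X_t)^+\mathbf 1\{\tau=t\}+(X_t-V_{n-t}(\theta))^+\mathbf 1\{\tau>t\}\big].
$$
Moreover, $\sum_{t>n-m}L_t(\theta)\le V_m(\theta)$ for every $m\le n$.

*Proof.* The event $\{\tau\ge t\}$ is independent of $X_t$. Splitting $\mathbb E[\max\{X_t,V_{n-t}\}\mathbf 1\{\tau\ge t\}]$ over $\{\tau=t\}$ and $\{\tau>t\}$ gives
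$$
L_t=V_{n-t+1}\mathbb P(\tau\ge t)-V_{n-t}\mathbb P(\tau>t)-\mathbb E[X_t\mathbf 1\{\tau=t\}].
$$
Both claims follow by summation. ∎

## 5 Optimal Convergence Rates

For a nonnegative sequence $r=(r_n)$, define
$$
\Sigma_\gamma(r):=
\begin{cases}
\displaystyle\sum_{n\ge16}\frac{r_n}{n\log\log n}, & \gamma<\tfrac12,\\[3mm]
\displaystyle\sum_{n\ge16}\frac{r_n}{n(\log\log n)^3}, & \gamma=\tfrac12,\\[3mm]
\displaystyle\sum_{n\ge16}\frac{r_n^{1/(2-2\gamma)}}{n}, & \gamma>\tfrac12.
\end{cases}
$$

**Theorem 4 (Integral test).** Let $\gamma\in(0,1)$, and let $r$ be positive and nonincreasing. There is a $\gamma$-regular family in which every policy has $\bar R_n\ge r_n$ for all large $n$ if and only if $\Sigma_\gamma(r)<\infty$.

For example, each rate below is a lower bound in some family when $\varepsilon>0$, and in no family when $\varepsilon=0$.

| Tail index | Rate $r_n$ |
|---|---|
| $\gamma<1/2$ | $(\log\log n)^{-\varepsilon}/\log n$ |
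| $\gamma=1/2$ | $(\log\log n)^{2-\varepsilon}/\log n$ |
| $\gamma>1/2$ | $\big(\log n\,(\log\log n)^{1+\varepsilon}\big)^{-(2-2\gamma)}$ |

The "only if" direction follows from Theorem 6 below. The "if" direction holds in the following stronger form, proved in Appendix A.6.

**Theorem 5 (Lower bound).** Let $r$ be positive and nonincreasing with $\Sigma_\gamma(r)<\infty$. There is a $\gamma$-regular family with $d=1$ and support $[1,\infty)$ that has the following properties.

(a) The density $f_\theta(x)$ is $C^\infty$ in $(\theta,x)$, and $\gamma x^{1+1/\gamma}f_\theta(x)\to1$ as $x\to\infty$, uniformly in $\theta$.

(b) For every policy and every set $\Omega\subset[0,1]$ of positive measure,
$$
\frac1{r_n}\int_\Omega R_n(\theta)\,d\theta\longrightarrow\infty .
$$
In particular, $\limsup_nR_n(\theta)/r_n=\infty$ for almost every $\theta$.

**Remark (Choice of prior).** By (b), the lower bound holds under every prior with a density. Theorem 6 transfers to every prior with a bounded density. The test therefore does not depend on our choice of the uniform prior.

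## 6 Sequential Dynamic-Programming Policy for Online Learning

The matching policy updates its estimate at every step.

> **Algorithm 1 (Sequential plug-in DP).**
>
> 1. Reject the first $m:=\lceil\sqrt n\rceil$ rewards.
> 2. For $t=m+1,\dots,n$, compute $\widehat\theta_{t-1}$ as in Lemma 2, and stop if $X_t\ge V_{n-t}(\widehat\theta_{t-1})$.

**Theorem 6 (Upper bound).** In every $\gamma$-regular family, Algorithm 1 satisfies
$$
\sup_{\theta\in\Theta}R_n(\theta)\to0\qquad\text{and}\qquad\Sigma_\gamma(\bar R)<\infty .
$$

The proof, in Appendix A.4, rests on a bound for each horizon. Define the approximate quantiles, the dyadic tail shells and the information in each shell by
$$
U_\theta(s):=\phi^{-1}\Big(\frac{\log s}{\alpha(\theta)}\Big),\qquad
S_\ell(\theta):=\big[U_\theta(2^\ell),U_\theta(2^{\ell+1})\big),\qquad
I_\ell(\theta):=\int_{S_\ell(\theta)}|\nabla\xi_\theta|^2 ,
$$
for $s\ge1$ and $\ell\ge0$. Let $\mu(x):=\int_0^1\min\{1,x/s\}\,ds$. This equals $x\log(e/x)$ for $x\le1$, and $1$ otherwise. The next result is proved in Appendix A.3.

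**Proposition 7 (Regret and tail information).** There is a constant $C_0$ such that, with $J_\ell:=\sum_{i\ge0,\,|i-\ell|\le C_0}\int_\Theta I_i(\theta)\,d\theta$, Algorithm 1 satisfies
$$
\bar R_n\lesssim n^{-c}+G_k^2,\qquad G_k:=\sum_{u\ge-k}w_u\sqrt{\mu(2^uJ_{k+u})}.
$$
The same bound holds for $\sup_\theta R_n(\theta)$ if $\int_\Theta I_i$ is replaced by $\sup_\Theta I_i$.

The shells are disjoint, so $\sum_\ell J_\ell<\infty$. For $u>0$, the $u$-th term of $G_k$ is roughly $2^{(\gamma-1/2)u}\sqrt{J_{k+u}}$ until $\mu$ reaches $1$. Shells near the $(1-1/n)$-quantile therefore dominate when $\gamma<1/2$. When $\gamma>1/2$, the dominant shells contain rewards that are unlikely to be seen at all.

## 7 Stochastically Ordered Families

Call a one-parameter family *ordered* if $\bar F_\theta(x)$ is monotone in $\theta$, in the same direction for all $x$. KGP use this property to make their thresholds conservative. It also excludes the slow average rates of Theorem 5. The proof of the following theorem is in Appendix A.7.

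**Theorem 8.** Let $\gamma\in(0,1)$.

(a) In every ordered $\gamma$-regular family, Algorithm 1 has $\bar R_n=O(\log n/\sqrt n)$.

(b) For every positive sequence $r_n\downarrow0$, there is an ordered $\gamma$-regular family in which every policy satisfies, for all large $n$,
$$
\bar R_n\ge r_n/\sqrt n\qquad\text{and}\qquad\sup_\theta R_n(\theta)\ge r_n .
$$

Part (b) also shows that no universal rate can be attached to the uniform convergence in Theorem 6.

## 8 Conclusion

The heavy-tailed asymptotic optimality established by KGP extends to all regular parametric families. Their polynomial rate extends, on average over the parameter, to ordered families. In general the rate can be logarithmic, and Theorem 4 identifies exactly which monotone lower bounds occur.

**Limitations.** We do not treat light tails, bounded supports or misspecification, and we do not track the dependence on $d$. For ordered families, a factor of about $\log n$ separates the two bounds on average regret.

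## References

- A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim and A. Saberi (2026). Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.
- L. Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- J. Correa, P. Dütting, F. Fischer and K. Schewior (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. *ACM EC*.
- H. Drees (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29.
- A. Goldenshluger and A. Zeevi (2022). Optimal stopping of a random sequence with unknown distribution. *Math. Oper. Res.* 47.
- P. Hall and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.
- D. P. Kennedy and R. P. Kertz (1991). The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Ann. Probab.* 19.
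- J. Kim, A. Grebennikova and V. Perchet (2026). Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.
- L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- D. Paindaveine (2026). Stopping on the last success with unknown odds: asymptotic minimax optimality of the plug-in rule. arXiv:2604.07183.
- J. D. Petruccelli (1980). On a best choice problem with partial information. *Ann. Statist.* 8.
- D. Russo, A. Zeevi and T. Zhang (2021). Learning to stop with surprisingly few samples. arXiv:2102.10025.
- S. M. Samuels (1981). Minimax stopping rules when the underlying distribution is uniform. *J. Amer. Statist. Assoc.* 76.

## A Appendix

### A.1 Proof of Lemma 2

Definition 1(i) and the compactness and convexity of $\Theta$ give
$$
\|\xi_\theta-\xi_\eta\|_2\asymp|\theta-\eta|. \tag{1}
$$

We use the following theorem on robust tests (Le Cam, 1986, Chapter 16; Birgé, 2006). For densities $f,g$ at distance $H=\|\sqrt f-\sqrt g\|_2$, there is a test based on $t$ i.i.d. observations that selects one of them. If the true density is within distance $H/4$ of either one, the test selects the other with probability at most $e^{-ctH^2}$, where $c>0$ is absolute.

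Run this test on every pair of points of the grid in $\Theta$ of mesh $1/\lceil\sqrt t\rceil$. Let $D(a)$ be the largest distance from $a$ to a grid point that beats it, or $0$ if there is none. Let $\widetilde\theta$ minimize $D$, and let $a_0$ be a grid point nearest to $\theta$.

If $\widetilde\theta\ne a_0$, one of the two beats the other, so $|\widetilde\theta-a_0|\le D(a_0)$. By (1), for $z\ge C/\sqrt t$,
$$
\mathbb P_\theta(D(a_0)\ge z)\le\sum_{|a-a_0|\ge z}e^{-ct|a-a_0|^2}\lesssim e^{-ctz^2/2}.
$$
After adjusting constants, $\mathbb P_\theta(|\widetilde\theta-\theta|\ge z)\le Ce^{-ctz^2}$ for all $z\ge0$.

Draw $\widehat\theta_t$ uniformly from the points of $\Theta$ within distance $t^{-1/2}$ of $\widetilde\theta$. This set has volume at least $ct^{-d/2}$. Hence the density of $\widehat\theta_t$ at $\eta$ is at most $Ct^{d/2}\,\mathbb P_\theta(|\widetilde\theta-\theta|\ge|\eta-\theta|-t^{-1/2})$, which gives the claim. ∎

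### A.2 Tail estimates

Rescale the rewards so that $x_0=1$. Then $U_\theta(1)=1$, and Definition 1(ii) gives, for $s,\lambda\ge1$,
$$
\lambda^{1/K}\le\frac{U_\theta(\lambda s)}{U_\theta(s)}\le\lambda^\gamma. \tag{2}
$$
In particular, $U_\theta(s)\asymp U_\theta(s')$ is equivalent to $s\asymp s'$. For $x=U_\theta(s)$ we have
$$
f_\theta(x)\asymp\frac1{sx},\qquad \bar F_\theta(x)\asymp\frac1s,\qquad \mathbb E_\theta[X_1\mathbf 1\{X_1\ge x\}]\lesssim\frac xs. \tag{3}
$$
The second estimate follows by integrating $f_\theta\asymp\alpha\phi'e^{-\alpha\phi}$. The third follows by summing $U_\theta(2^{i+1}s)/(2^is)$ over $i\ge0$, using (2) and $\gamma<1$.

For $j\ge1$ we obtain
$$
V_j(\theta)\asymp U_\theta(j). \tag{4}
$$
The lower bound is achieved by the single threshold $U_\theta(j)$. The upper bound follows from $V_j\le U_\theta(j)+j\,\mathbb E_\theta[X_1\mathbf 1\{X_1\ge U_\theta(j)\}]$.

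Call $\theta$ and $\eta$ *close* if $|\theta-\eta|\le n^{-1/8}$. We claim that, for close parameters and $1\le s\le2n^2$,
$$
U_\theta(s)=U_\eta(s')\quad\text{for some }s'\asymp s. \tag{5}
$$
To see this, take $x=U_\theta(n^{1/8})$. By (1), $|\bar F_\theta(x)^{1/2}-\bar F_\eta(x)^{1/2}|\lesssim n^{-1/8}$, whereas $\bar F_\theta(x)^{1/2}\asymp n^{-1/16}$. Thus $\bar F_\eta(x)\asymp n^{-1/8}$. But (3) also gives $\bar F_\eta(x)\asymp n^{-\alpha(\eta)/(8\alpha(\theta))}$. Therefore
$$
|\alpha(\eta)/\alpha(\theta)-1|\lesssim1/\log n.
$$
This proves (5) with $s'=s^{\alpha(\eta)/\alpha(\theta)}$. It also shows that $\alpha$ is continuous, so $I_\ell$ is measurable.

### A.3 Proof of Proposition 7

Write $U=U_\theta$ and $j=n-t$.

**Step 1: Negligible stages.** For $t\le m$, (3) and (4) give $L_t\lesssim U(n)/n$. These stages contribute $O(n^{-1/2})$ to $R_n(\theta)$. By Lemma 3 and (2), the last $m$ stages contribute $O(n^{-1/(2K)})$.

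For $t>m$, drop the indicator of $\{\tau\ge t\}$ from $L_t$ and condition on $\widehat\theta_{t-1}=\eta$. The resulting loss is
$$
\Lambda_j(\theta,\eta):=\int_{x\text{ between }V_j(\theta)\text{ and }V_j(\eta)}|x-V_j(\theta)|\,f_\theta(x)\,dx .
$$
It is always $O(U(n))$. By Lemma 2, $\eta$ fails to be close to $\theta$ with probability at most $Ce^{-cn^{1/4}}$. We may therefore restrict to close parameters and to $j\ge m$. In that case (2)–(5) give
$$
\frac{\Lambda_j(\theta,\eta)}{V_n(\theta)}\lesssim\frac1n\Big(\frac jn\Big)^{1/K-1}\left(\frac{V_j(\eta)-V_j(\theta)}{U(j)}\right)^2. \tag{6}
$$

**Step 2: Sensitivity of the DP values.** Since $T_\eta$ is 1-Lipschitz,
$$
|V_j(\eta)-V_j(\theta)|\le\sum_{i<j}\big|(T_\eta-T_\theta)(V_i(\theta))\big|\le\int|f_\eta-f_\theta|\,g,\qquad g(x):=\sum_{i<j}(x-V_i(\theta))^+ .
$$
Put $e_\ell:=2^\ell\int_{S_\ell(\theta)}|f_\eta-f_\theta|$. We divide the integral by $U(j)$ and split it into three regions.

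- On $[0,1)$ the function $g$ is bounded. This region contributes $O(1/U(j))=O(n^{-c})$.
- On $S_\ell(\theta)$ with $\ell\le2k$, (2) and (4) give $g\lesssim U(2^\ell)\min\{j,2^\ell\}$. This shell contributes at most $C\min\{1,(2^\ell/j)^{\gamma-1}\}e_\ell\lesssim w_{\ell-k}e_\ell$.
- Beyond $U(2^{2k+1})$, use $g(x)\le jx$ together with (3) and (5). This region contributes $O((n^2/j)^{\gamma-1})=O(n^{-c})$.

Hence
$$
\frac{|V_j(\eta)-V_j(\theta)|}{U(j)}\lesssim n^{-c}+\sum_{\ell\le2k}w_{\ell-k}\,e_\ell. \tag{7}
$$

**Step 3: The error in one shell.** Let $\ell\le2k$ and $h=\eta-\theta$. By (3) and (5), $S_\ell(\theta)$ has probability $O(2^{-\ell})$ under both parameters, so $e_\ell\lesssim1$.

By (5), there is a constant $C_0$ such that, for every $z\in[0,1]$, the shells $S_i(\theta+zh)$ with $|i-\ell|\le C_0$ cover $S_\ell(\theta)$. Two applications of Cauchy–Schwarz give
$$
e_\ell^2\lesssim2^\ell\int_{S_\ell(\theta)}(\xi_\eta-\xi_\theta)^2\le2^\ell|h|^2\int_0^1\sum_{|i-\ell|\le C_0}I_i(\theta+zh)\,dz .
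$$
The density bound of Lemma 2 depends only on $h$, so we may integrate over $\theta$ first. For fixed $h$ and $z$, the translation $\theta\mapsto\theta+zh$ maps $\{\theta\in\Theta:\theta+h\in\Theta\}$ into $\Theta$. Integrating next over $h$ yields
$$
\int_\Theta\mathbb E_\theta\big[e_\ell^2\,\mathbf 1\{\widehat\theta_{t-1}\text{ is close to }\theta\}\big]\,d\theta\lesssim\min\{1,2^\ell J_\ell/t\}. \tag{8}
$$

**Step 4: Summing over time.** For $y\ge0$,
$$
\frac1n\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)^{1/K-1}\min\{1,y/t\}\lesssim\mu(y/n)\le\mu(2^{-k}y). \tag{9}
$$
Indeed, for $t\le n/2$ the weight $(1-t/n)^{1/K-1}$ is at most $2$. For $t>n/2$ the minimum is at most $2\mu(y/n)$, and the weights sum to at most $Kn$.

Insert (7) into (6), and apply Minkowski's inequality jointly over $\theta$, the sample and $t$. Then (8) and (9) give $\bar R_n\lesssim n^{-c}+G_k^2$. For the uniform version, fix $\theta$ and bound $I_i(\theta+zh)$ by $\sup_\Theta I_i$ in Step 3. ∎

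### A.4 Proof of Theorem 6

**Uniform convergence.** The set $\{\nabla\xi_\theta:\theta\in\Theta\}$ is compact in $L^2$, and $S_\ell(\theta)\subset[2^{\ell/K},\infty)$. Hence $\sup_\Theta I_\ell\to0$. In the uniform version of Proposition 7, each term of $G_k$ with fixed $u$ therefore tends to $0$. That term is dominated by $w_u\sqrt{\mu(C2^u)}$, which is summable over $u\in\mathbb Z$. Thus $G_k\to0$.

For the second claim we use $\sum_\ell J_\ell<\infty$ and group the horizons by $k$. We shall use the inequality
$$
\mu(x)\le s+x\log(1/s)\qquad(0<s\le1). \tag{10}
$$

**Case $\gamma<1/2$.** Take $s=k^{-2}2^{-|u|}$ in (10). With $\rho_u:=w_u2^{u/2}\sqrt{1+|u|}$,
$$
w_u\sqrt{\mu(2^uJ_{k+u})}\lesssim\frac{2^{-|u|/2}}k+\rho_u\sqrt{J_{k+u}\log k}. \tag{11}
$$
The sequence $\rho$ is summable, so $G_k^2\lesssim k^{-2}+\log k\sum_u\rho_uJ_{k+u}$. Hence $\sum_kG_k^2/\log k<\infty$.

**Case $\gamma=1/2$.** Let $N=\lceil2\log_2k\rceil$. Use (11) for $u\le0$, inequality (10) with $s=k^{-2}$ for $0<u\le N$, and $\mu\le1$ for $u>N$. Cauchy–Schwarz gives
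$$
G_k^2\lesssim k^{-2}+\log k\sum_{u\le0}\rho_uJ_{k+u}+\log^2k\sum_{0<u\le N}J_{k+u}.
$$
A given $J_\ell$ occurs in the last sum for $O(\log\ell)$ values of $k$, all with $\log k\asymp\log\ell$. Hence $\sum_kG_k^2/\log^3k<\infty$.

**Case $\gamma>1/2$.** Let $\beta=1-\gamma$. Choose $q\in(\beta,1/2)$ and $p\in(1,q/\beta)$, and put
$$
x_{k,u}:=\min\{1,2^uJ_{k+u}\},\qquad a_k:=\sum_{u\ge-k}2^{-u}x_{k,u}^p .
$$
Summing geometric series on either side of $2^uJ_\ell=1$ gives
$$
\sum_ka_k\le\sum_\ell\sum_{u\in\mathbb Z}2^{-u}\min\{1,2^uJ_\ell\}^p\lesssim\sum_\ell J_\ell<\infty .
$$
We also have $\sqrt{\mu(2^uJ_{k+u})}\lesssim x_{k,u}^q\le\min\{1,2^ua_k\}^{q/p}$. Since $q/p>\beta$,
$$
G_k\lesssim\sum_{u\in\mathbb Z}2^{-\beta u}\min\{1,2^ua_k\}^{q/p}\lesssim a_k^\beta .
$$
Hence $\sum_k(G_k^2)^{1/(2-2\gamma)}<\infty$.

In each case Proposition 7 gives $\Sigma_\gamma(\bar R)<\infty$. ∎

### A.5 Perturbed Pareto families

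Let $f(x)=\gamma^{-1}x^{-1-1/\gamma}$ on $[1,\infty)$, and let $S_\ell=[2^{\gamma\ell},2^{\gamma(\ell+1)})$. Fix a nonzero smooth function $B\ge0$ with compact support in $(1,2^\gamma)$ and $|B'|\le f/2$. Given smooth functions $A_\ell:[0,1]\to[-1,1]$ with $A_0(\theta)=\theta$, define
$$
\bar F_\theta(x):=x^{-1/\gamma}+2^{-\ell}A_\ell(\theta)B(2^{-\gamma\ell}x),\qquad x\in S_\ell . \tag{12}
$$
On $S_\ell$ we have
$$
\frac{f_\theta(x)}{f(x)}=1-A_\ell(\theta)\,\frac{B'}{f}(2^{-\gamma\ell}x)\in\Big[\frac12,\frac32\Big].
$$
So (12) defines smooth densities. They satisfy Definition 1(ii) with $\phi=\log$ and $\alpha=1/\gamma$, and $V_j(\theta)\asymp j^\gamma$.

The restrictions of $\partial_\theta\xi_\theta$ to the shells are orthogonal, with squared norms $\asymp2^{-\ell}A_\ell'(\theta)^2$. Shell $0$ ensures injectivity and positive Fisher information. The family is therefore $\gamma$-regular whenever
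$$
\sum_\ell2^{-\ell}A_\ell'(\theta)^2\quad\text{converges uniformly on }[0,1]. \tag{13}
$$
The next two lemmas apply to any such family.

**Lemma 9 (Effect of each shell).** There is an integer $u_0\ge0$ such that, for $n/2\le j\le n$ and all $\theta,\eta$,
$$
V_j(\eta)-V_j(\theta)=n^\gamma\sum_{\ell\ge0}d_\ell\,\big(A_\ell(\eta)-A_\ell(\theta)\big).
$$
The coefficients depend on $n,j,\theta,\eta$. They satisfy $0\le d_\ell\le Cw_{\ell-k}$ for all $\ell$, and $d_\ell\ge cw_{\ell-k}$ for $\ell\ge k+u_0$.

*Proof.* Put $\delta_i=V_i(\eta)-V_i(\theta)$ and $B_\ell(v)=\int_{S_\ell\cap[v,\infty)}2^{-\ell}B(2^{-\gamma\ell}x)\,dx$. Since $T_\theta(v)=v+\int_v^\infty\bar F_\theta$, the mean value theorem gives
$$
\delta_{i+1}=\lambda_i\delta_i+\sum_\ell\big(A_\ell(\eta)-A_\ell(\theta)\big)B_\ell(V_i(\theta)).
$$
Here $1-\lambda_i$ is the value of $\bar F_\eta$ at a point between $V_i(\theta)$ and $V_i(\eta)$. Thus $\lambda_i\in[0,1]$, and $\lambda_i\ge1-C/i$ for $i\ge1$. The identity holds with
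$$
n^\gamma d_\ell=\sum_{i<j}B_\ell(V_i(\theta))\prod_{i<i'<j}\lambda_{i'} .
$$
Each term is at most $2^{-(1-\gamma)\ell}\int B$, and at most $\min\{j,C2^\ell\}$ terms are nonzero. This gives the upper bound.

Choose $u_0$ so that $V_n(\theta)\le2^{\gamma(k+u_0)}$ for all $n$ and $\theta$. For $\ell\ge k+u_0$, every $B_\ell(V_i(\theta))$ in the sum equals $2^{-(1-\gamma)\ell}\int B$. The products with $i\ge j/2$ are bounded below by a positive constant. This gives the lower bound. ∎

**Lemma 10 (Two-point bound).** For every sufficiently small constant $c_0>0$, the following holds for all policies. If $t\le c_0n$, $|\eta-\theta|\le c_0/\sqrt t$ and $R_n(\theta)\le c_0$, then
$$
L_t(\theta)+L_t(\eta)\gtrsim n^{-1-\gamma}\big(V_{n-t}(\eta)-V_{n-t}(\theta)\big)^2 .
$$

*Proof.* Let $v_*=V_{\lceil n/2\rceil}(\theta)$. Accepting a reward below $v_*/2$ by time $c_0n$ costs at least $v_*/2$ in Lemma 3. Hence
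$$
\mathbb P_\theta(\tau\le c_0n)\le c_0n\bar F_\theta(v_*/2)+2V_n(\theta)R_n(\theta)/v_*\le Cc_0\le\tfrac14 .
$$

Consider the history consisting of the seed and $X_1,\dots,X_{t-1}$. Its laws under $\theta$ and $\eta$ are at total variation distance at most $\sqrt t\,\|\xi_\theta-\xi_\eta\|_2\le Cc_0\le1/4$. The minimum of these two measures therefore gives mass at least $1/2$ to $\{\tau\ge t\}$.

Let $v\le v'$ be the two values $V_{n-t}(\theta)$ and $V_{n-t}(\eta)$. Fix a history with $\tau\ge t$, and suppose $X_t=x\in[v,v']$. Accepting costs $v'-x$ under one parameter, and rejecting costs $x-v$ under the other. Therefore
$$
L_t(\theta)+L_t(\eta)\ge\frac12\int_v^{v'}\min\{x-v,v'-x\}\min\{f_\theta(x),f_\eta(x)\}\,dx .
$$
Both densities are $\asymp n^{-1-\gamma}$ on this interval, which proves the claim. ∎

Fix such a $c_0$, small enough that also $c_0^{-2}\ge2^{u_0}$.

Finally, every sequence $s_i\to0$ in $(0,1]$ has a *slow majorant*
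$$
\sigma_\ell:=\sup_{i\ge1}s_i\min\{1,i/\ell\}.
$$
It satisfies $s_\ell\le\sigma_\ell\le1$ and $\sigma_\ell\downarrow0$, and $\ell\sigma_\ell$ is nondecreasing.

### A.6 Proof of Theorem 5

**Step 1: Allocating the information.** For $\ell\ge1$, define
$$
\varepsilon_\ell:=\frac{r_{2^\ell}}{\log(\ell+1)},\qquad \varepsilon_\ell:=\frac{r_{2^\ell}}{\log^3(\ell+1)},\qquad \varepsilon_\ell:=r_{2^\ell}^{1/(2-2\gamma)}
$$
for $\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$, respectively. This sequence is nonincreasing, and it is summable by condensation.

Choose $\omega_i\uparrow\infty$ with $\sum_i\omega_i\varepsilon_i<\infty$, and put
$$
b_\ell:=\sum_{i\ge1}\omega_i\varepsilon_i\frac{i}{(i+\ell)^2}.
$$
Then $b$ is nonincreasing and summable, and $\ell^2b_\ell$ is nondecreasing. In particular, $\ell^{-2}\lesssim b_\ell\lesssim\ell^{-1}$. The terms with $\ell/2\le i\le\ell$ show that $b_\ell/\varepsilon_\ell\to\infty$.

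Let $\sigma$ be the slow majorant of $\min\{1,(\varepsilon_\ell/b_\ell)^{(1-\gamma)/4}\}$. Then
$$
\sigma_\ell^2\,(b_\ell/\varepsilon_\ell)^{\min\{1,\,2-2\gamma\}}\to\infty. \tag{14}
$$

**Step 2: The family.** We first choose a set $\mathcal N$ of frequencies.

- If $\gamma\ne1/2$, let $\mathcal N=\{1,8,8^2,\dots\}$.
- If $\gamma=1/2$, let $\mathcal N=\{8^{p_i}:i\ge1\}$, where $p_1=2$ and $p_{i+1}=p_i+\lceil\frac1{16}\log_8p_i\rceil$. Consecutive frequencies then have ratio $\asymp p_i^{1/16}$, so that many shells share each frequency.

For $\ell\ge1$, put
$$
z_\ell:=\sqrt{2^\ell b_\ell},\qquad \nu_\ell:=\min\{\nu\in\mathcal N:\nu\ge z_\ell\},\qquad A_\ell(\theta):=\sigma_\ell\frac{z_\ell}{\nu_\ell}\sin(2\pi\nu_\ell\theta).
$$
We have $|A_\ell|\le\sigma_\ell\to0$ and $2^{-\ell}A_\ell'^2\le4\pi^2b_\ell$. By (13), the family (12) is $\gamma$-regular, and it satisfies (a).

For large $\ell$, the sequence $z_\ell$ increases to infinity. Moreover, $\nu_\ell<8z_\ell$ if $\gamma\ne1/2$, and $\nu_\ell\lesssim\ell^{1/16}z_\ell$ if $\gamma=1/2$.

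Write $g_\ell:=w_{\ell-k}\sigma_\ell z_\ell$. The monotonicity properties of $b$ and $\sigma$ give
$$
g_{k-u}\le(1+u)^22^{-u/2}g_k\quad(0\le u<k),\qquad g_{k+u}\le2^{(\gamma-1/2)u}g_k\quad(u\ge0). \tag{15}
$$
For $0\le u\le k$, the second inequality also holds in reverse, up to a factor $4$.

**Step 3: Aligning the oscillations.** Let $\mathcal T$ be the set of integers in $[nk^{-1/4},c_0n]$ if $\gamma\le1/2$, and in $[c_0n/2,c_0n]$ if $\gamma>1/2$. For $t\in\mathcal T$, let $h=h_t$ be the largest integer power of $8$ not exceeding $c_0/\sqrt t$.

Call $\ell\ge1$ *active* if $\nu_\ell h\le1/8$. If $\ell$ is not active, then $\nu_\ell h$ is an integer, so $A_\ell(\theta+h)=A_\ell(\theta)$. For every $\ell\ge1$,
$$
|A_\ell(\theta+h)-A_\ell(\theta)|\le2\pi\sigma_\ell z_\ell h .
$$
If $\ell$ is active and the fractional part $\{\nu_\ell\theta\}$ is less than $1/8$, then
$$
A_\ell(\theta+h)-A_\ell(\theta)\ge2\sigma_\ell\frac{z_\ell}{\nu_\ell}\cos\Big(\frac{3\pi}8\Big)\sin(\pi\nu_\ell h)\ge\sigma_\ell z_\ell h .
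$$

Given a set $W$ of active indices, let
$$
E_t:=\{\theta\in[0,1]:\{\nu_\ell\theta\}<1/8\text{ for all }\ell\in W\}.
$$
Shell $0$ contributes a nonnegative term in Lemma 9. Hence, for $\theta\in E_t$ with $\theta+h\le1$,
$$
\frac{V_{n-t}(\theta+h)-V_{n-t}(\theta)}{n^\gamma}\ge h\Big(c\sum_{\ell\in W,\ \ell\ge k+u_0}g_\ell-C\sum_{\ell\text{ active},\ \ell\notin W}g_\ell\Big). \tag{16}
$$

**Step 4: Choosing the aligned shells.** We choose $W$ with a bounded number of distinct frequencies, so that the right side of (16) is $\gtrsim\Delta_t$, where $\Delta_t$ is specified in each case. Note that $hg_k\asymp\sigma_k\sqrt{nb_k/t}$.

*Case $\gamma<1/2$.* Take $W=\{k-M,\dots,k+M\}$ for a constant $M\ge u_0$. These indices are active for large $n$, because $\nu_\ell h\lesssim2^{M/2}\sqrt{nb_k/t}\lesssim2^{M/2}k^{-3/8}$.

The first sum in (16) is at least $g_{k+u_0}\asymp g_k$. By (15), the second is an arbitrarily small multiple of $g_k$ when $M$ is large. We may therefore take
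$$
\Delta_t=\sigma_k\sqrt{nb_k/t}.
$$

*Case $\gamma=1/2$.* Let $W$ consist of all active $\ell\ge k$. Their frequencies lie in $[z_k,1/h]$, and $1/(hz_k)\lesssim b_k^{-1/2}\lesssim k$. Consecutive elements of $\mathcal N$ in this range have ratio $\asymp k^{1/16}$. So $W$ has at most $18$ distinct frequencies for large $n$.

For $0\le u\le\frac14\log_2k$, the index $k+u$ is active, since
$$
\nu_{k+u}h\lesssim k^{1/16}\sqrt{2^unb_k/t}\lesssim k^{-3/16}.
$$
By (15) and its reverse, the first sum in (16) is $\gtrsim g_k\log k$, and the second is $O(g_k)$. We may take
$$
\Delta_t=\sigma_k\sqrt{nb_k/t}\,\log k .
$$

*Case $\gamma>1/2$.* Let $\ell^*$ be the largest active index. Then $z_{\ell^*}h\asymp1$, so $2^{\ell^*}b_{\ell^*}\asymp n$. The bounds on $b$ imply that $k\le\ell^*\le2k$ for large $n$, and hence $2^{\ell^*-k}\asymp1/b_k\to\infty$.

Take $W=\{\ell^*-M,\dots,\ell^*\}$. The first sum in (16) is at least $g_{\ell^*}$. By (15) and its reverse, the second is $\lesssim g_k+2^{-(\gamma-1/2)M}g_{\ell^*}$, and $g_k=o(g_{\ell^*})$. For a large constant $M$, the right side of (16) is thus $\gtrsim hg_{\ell^*}\asymp\sigma_kw_{\ell^*-k}$. We may take
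$$
\Delta_t=\sigma_kb_k^{1-\gamma}.
$$

In the three cases, respectively, $Q_n:=\frac1n\sum_{t\in\mathcal T}\Delta_t^2$ is of order
$$
\sigma_k^2b_k\log k,\qquad \sigma_k^2b_k\log^3k,\qquad \sigma_k^2b_k^{2-2\gamma}.
$$
Since $r_n\le r_{2^k}$, (14) gives $Q_n/r_n\to\infty$.

**Step 5: Integrating over the parameter.** The set $E_t$ prescribes a bounded number of base-8 digits of $\theta$. Hence $|E_t|\ge a$ for a constant $a>0$. It is also periodic, with a period that tends to $0$ uniformly in $t\in\mathcal T$.

Fix $\Omega$ of positive measure. Approximating it by finite unions of intervals gives, uniformly in $t\in\mathcal T$,
$$
|\Omega\cap E_t|\ge a|\Omega|-o(1),\qquad|\Omega\setminus(\Omega-h_t)|=o(1).
$$

If $R_n>c_0$ on a subset of $\Omega$ of measure at least $a|\Omega|/4$, then $\int_\Omega R_n\gtrsim|\Omega|$. Otherwise, for large $n$, each set
$$
\Omega_t:=\{\theta\in\Omega\cap E_t:\ \theta+h_t\in\Omega,\ R_n(\theta)\le c_0\}
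$$
has measure at least $a|\Omega|/2$. Lemma 10 and Step 4 then give
$$
2\int_\Omega L_t(\theta)\,d\theta\ge\int_{\Omega_t}\big(L_t(\theta)+L_t(\theta+h_t)\big)\,d\theta\gtrsim|\Omega|\,n^{\gamma-1}\Delta_t^2 .
$$
Sum over $t\in\mathcal T$ and apply Lemma 3 with $V_n\asymp n^\gamma$. In either case,
$$
\int_\Omega R_n(\theta)\,d\theta\gtrsim|\Omega|\min\{1,Q_n\}.
$$
Since $r_n\to0$ and $Q_n/r_n\to\infty$, this proves the limit in (b).

Finally, this limit forces each set $\{\theta:\sup_nR_n(\theta)/r_n\le N\}$, $N\in\mathbb N$, to have measure zero. The almost-everywhere statement follows. ∎

### A.7 Proof of Theorem 8

**Part (a).** As in Step 1 of Appendix A.3, the first $m$ stages and the estimates that are not close contribute $O(n^{-1/2})$. The last stage has no loss. For close parameters and any $1\le j\le n$, (2)–(5) give
$$
\Lambda_j(\theta,\eta)\le|V_j(\eta)-V_j(\theta)|\,\bar F_\theta\big(\min\{V_j(\theta),V_j(\eta)\}\big)\lesssim\frac{U_\theta(j)}j\,\big|\log V_j(\eta)-\log V_j(\theta)\big| .
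$$
In an ordered family, $\log V_j$ is monotone in $\theta$, by induction on $j$. Its range has length $O(\log n)$ by (2) and (4). Therefore
$$
\int|\log V_j(\theta+h)-\log V_j(\theta)|\,d\theta\lesssim|h|\log n,
$$
where the integral is over those $\theta$ for which $\theta,\theta+h\in[0,1]$. Lemma 2 now gives
$$
\bar R_n\lesssim\frac1{\sqrt n}+\frac1n\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)^{1/K-1}\frac{\log n}{\sqrt t}\lesssim\frac{\log n}{\sqrt n}.
$$

**Part (b).** Let $\sigma$ be the slow majorant of $\min\{1,r_{2^\ell}^{1/4}\}$. Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[\sqrt2,\infty)$. In (12), take
$$
A_\ell(\theta)=\sigma_\ell H(2^{\ell/2}\theta),\qquad\ell\ge1 .
$$
At each $\theta$, at most one of these functions has a nonzero derivative. Thus $\sum_{\ell\ge N}2^{-\ell}A_\ell'^2\lesssim\sigma_N^2\to0$, and (13) holds. The family is ordered, because every $A_\ell$ is nondecreasing and $B\ge0$.

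Let $h=c_0/\sqrt n$, and choose $\ell$ with $2^{\ell/2}h\in[\sqrt2,2)$. Then $k+u_0\le\ell\le k+C$. For $\theta\in[0,h/2]$ we have $A_\ell(\theta+h)-A_\ell(\theta)=\sigma_\ell$, and all other increments are nonnegative. Lemma 9 gives
$$
V_{n-t}(\theta+h)-V_{n-t}(\theta)\gtrsim\sigma_kn^\gamma\qquad(t\le c_0n).
$$
Either $R_n(\theta)>c_0$, or Lemma 10 applies at every $t\le c_0n$. In both cases,
$$
R_n(\theta)+R_n(\theta+h)\gtrsim\sigma_k^2\qquad\text{for all }\theta\in[0,h/2].
$$
Hence $\sup_\theta R_n(\theta)\gtrsim\sigma_k^2$ and $\bar R_n\gtrsim\sigma_k^2/\sqrt n$. Since $\sigma_k^2/r_n\to\infty$, both claims follow. ∎
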